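# A Short Proof of Jian's Existence and Convergence Theorem for Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be continuous and strongly monotone on $R^n$, let $X$ be defined by finitely many concave, continuously differentiable constraints, and let the active constraint gradients be linearly independent at the solution of the variational inequality VIP$(X,F)$. Jian's continuation method replaces VIP$(X,F)$ by perturbed problems with parameters $\varepsilon\geqslant0$ and $\mu>0$. We give a short proof of his theorem that each perturbed problem has exactly one solution, and that these solutions tend to the Karush–Kuhn–Tucker pair of VIP$(X,F)$ as $(\varepsilon,\mu)\to(0,0)$. One a priori bound yields both existence and convergence. The only result quoted is Brouwer's fixed point theorem, and no derivatives of $F$ or second derivatives of the constraints are used.

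**Key words:** Variational inequality problems, Strong monotonicity, Continuation method, Central path, Brouwer's fixed point theorem

## 1. Introduction

Given $F:R^n\to R^n$ and concave functions $g_1,\dots,g_m$ on $R^n$, the variational inequality problem VIP$(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\geqslant0,\quad\forall\,x\in X,\tag{1}$$

where $X=\{x\in R^n\mid g_i(x)\geqslant0,\ i\in I\}$ and $I=\{1,\dots,m\}$.

Continuation methods reach $x^*$ through perturbations of the Karush–Kuhn–Tucker (KKT) system of (1). The points generated by Kanzow and Jiang [1] lie in $X$, while those of Chen and Harker [2] need not. Jian [3] obtained both behaviours from one two-parameter family PVIP$(X,F,\varepsilon,\mu)$, the basis of his combined feasible–infeasible point (CFIFP) method. He assumes that $F$ is $C^1$ and strongly monotone, that the $g_i$ are $C^2$, and that the active gradients at $x^*$ are linearly independent. His main result [3, Theorems 5–7] has three parts:

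- PVIP$(X,F,\varepsilon,\mu)$ is uniquely solvable for all $\varepsilon\geqslant0$, $\mu>0$.
- Its solution is continuous in $\mu$.
- Its solution converges to the KKT pair $(x^*,y^*)$ however $(\varepsilon,\mu)$ tends to $(0,0)$.

The hard part is existence. In [3] it is reduced, by a lifting to $R^{n+m}$, to [1, Theorem 3.12], which is the case $\varepsilon=0$ of the same assertion. The proofs in [3] also rely on the solvability of (1), its equivalence with the KKT system, and an inequality from [2]. Paths of this kind have also been constructed through the theory of maximal monotone operators [4, 5] and through global properties of local homeomorphisms [6], [7, Chapter 11]. Closest in spirit to our argument is the work of Zhao and Isac [8], who use a degree-theoretic alternative to obtain the central path of a complementarity problem.

In this paper we prove all three parts directly, assuming less smoothness. The idea is to apply Brouwer's theorem to the residuals $\mu-y_i(g_i(x)+\varepsilon y_i)$ on the *closed* orthant $y\geqslant0$, without imposing $g_i(x)+\varepsilon y_i>0$. These residuals have no singularity, and the strict inequalities hold automatically at a fixed point. Thus there is no barrier function, lifting, Jacobian or continuation argument, and the existence proof does not distinguish $\varepsilon=0$ from $\varepsilon>0$. The bound that locates the fixed point also gives convergence, and the multiplier $y^*$ is obtained without the KKT theorem.

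We have not seen this existence argument elsewhere, but its tools are classical. The radial truncation is Schaefer's device [9], and the bound from a strictly feasible point is standard in interior point theory (compare [3, Lemma 6]). The uniqueness computation and the final subsequence argument follow [3, Lemma 3 and Theorem 7] and are proved here in full.

Vectors are columns, inequalities between vectors hold componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $g=(g_1,\dots,g_m)$, and $\nabla g(x)$ is the $n\times m$ matrix with columns $\nabla g_i(x)$.

## 2. The CFIFP continuation method

Unless stated otherwise, every result below is under the following two assumptions, both implied by those of [3].

**(A1)** Each $g_i$ is concave and continuously differentiable on $R^n$. The function $F$ is continuous and strongly monotone: for some $\alpha>0$,

$$\big(F(x)-F(z)\big)^T(x-z)\geqslant\alpha\|x-z\|^2,\quad\forall\,x,z\in R^n.\tag{2}$$

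**(A2)** The linear independence constraint qualification (LICQ) holds at a solution $x^*$ of (1). That is, the vectors $\nabla g_i(x^*)$, $i\in I^*:=\{i\in I\mid g_i(x^*)=0\}$, are linearly independent.

We quote one result.

THEOREM 1 (Brouwer; see [7, Chapter 2]). *A continuous map of a nonempty compact convex subset of $R^N$ into itself has a fixed point.*

For $\varepsilon\geqslant0$ and $\mu\geqslant0$, let PVIP$(X,F,\varepsilon,\mu)$ be the following system in $w=(x,y)\in R^n\times R^m$:

$$L(x,y):=F(x)-\nabla g(x)y=0,\tag{3}$$

$$y_i\geqslant0,\quad s_i:=g_i(x)+\varepsilon y_i\geqslant0,\quad y_is_i=\mu,\quad i\in I.\tag{4}$$

Here $s$ is an abbreviation, not a further unknown. For $\mu>0$ the inequalities in (4) are necessarily strict, so this is exactly the problem (5)–(6) of [3]. For $\varepsilon=\mu=0$ it is the KKT system of (1).

The CFIFP method takes arbitrary sequences $\varepsilon_k\geqslant0$ and $\mu_k>0$ tending to zero, and generates the solutions $w_k=(x_k,y_k)$ of PVIP$(X,F,\varepsilon_k,\mu_k)$.

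REMARK 1. An implementation computes $w_k$ only approximately. The convergence analysis in [3, Section 4] concerns the exact solutions, and so does ours.

Concavity enters the proof only through the next inequality.

LEMMA 1. *For all $x,z\in R^n$ and $y\geqslant0$,*

$$F(x)^T(x-z)\leqslant L(x,y)^T(x-z)+y^T\big(g(x)-g(z)\big).\tag{5}$$

*Proof.* Concavity gives $\nabla g(x)^T(x-z)\leqslant g(x)-g(z)$. Multiply by $y^T$ and add $L(x,y)^T(x-z)$ to both sides. □

## 3. Existence and uniqueness for PVIP$(X,F,\varepsilon,\mu)$

We begin with uniqueness. The case $\mu=0$ is included for use in Section 4.

THEOREM 2. *Assume (A1) and (A2). If $\varepsilon\geqslant0$ and $\mu\geqslant0$, then (3)–(4) has at most one solution $(x,y)$. If $\varepsilon=\mu=0$, any solution has $x=x^*$.*

*Proof.* Let $(x,y)$ and $(x',y')$ be solutions. Add (5) for $(x,y)$ with $z=x'$ to (5) for $(x',y')$ with $z=x$. By (2),

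$$\alpha\|x-x'\|^2\leqslant(y-y')^T\big(g(x)-g(x')\big)=\sum_{i\in I}(y_i-y_i')(s_i-s_i')-\varepsilon\|y-y'\|^2.$$

No term of the sum is positive, because the nonnegative pairs $(y_i,s_i)$ and $(y_i',s_i')$ have the same product. Hence $x=x'$ and $\varepsilon y=\varepsilon y'$, so $s=s'$. This gives $y=y'$ if $\varepsilon>0$, and also if $\mu>0$, since then $y_i=\mu/s_i$.

If $\varepsilon=\mu=0$, then $x\in X$ and $y^Tg(x)=0$. By (5) with $z=x^*$ and by (1),

$$F(x)^T(x-x^*)\leqslant-y^Tg(x^*)\leqslant0\leqslant F(x^*)^T(x-x^*),$$

so $x=x^*$ by (2). Then $y_i=0$ for $i\notin I^*$, and by LICQ equation (3) determines the remaining $y_i$. □

For existence we need a strictly feasible point. By LICQ there is a vector $d$ with $\nabla g_i(x^*)^Td=1$ for all $i\in I^*$, and then $g(x^*+td)>0$ for small $t>0$. A translation of $x$ preserves the assumptions and the form of (1)–(4). We move the origin to such a point, so that from now on

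$$g(0)>0.$$

LEMMA 2. *For each $\eta\geqslant0$, the set*

$$S_\eta=\{(x,y)\mid y\geqslant0,\ \ x^TL(x,y)\leqslant0,\ \ y_ig_i(x)\leqslant\eta\ \ (i\in I)\}$$

*is bounded.*

*Proof.* On $S_\eta$, inequalities (2) and (5) with $z=0$ give

$$\alpha\|x\|^2+F(0)^Tx\leqslant F(x)^Tx\leqslant m\eta-g(0)^Ty.$$

Completing the square,

$$\alpha\Big\|x+\frac{F(0)}{2\alpha}\Big\|^2+g(0)^Ty\leqslant m\eta+\frac{\|F(0)\|^2}{4\alpha}.$$

Since $g(0)>0$ and $y\geqslant0$, this bounds both $x$ and $y$. □

THEOREM 3. *Assume (A1) and (A2). For every $\varepsilon\geqslant0$ and $\mu>0$, PVIP$(X,F,\varepsilon,\mu)$ has exactly one solution.*

*Proof.* Uniqueness is Theorem 2. By Lemma 2, choose $r>0$ with $\|w\|<r$ for all $w\in S_\mu$. On the compact convex set $K=\{w=(x,y)\mid y\geqslant0,\ \|w\|\leqslant r\}$, define

$$T(w)=\Big(x-L(x,y),\ \big(\max\{0,\ y_i+\mu-y_is_i\}\big)_{i\in I}\Big),\qquad\lambda(w)=\max\Big\{1,\frac{\|T(w)\|}{r}\Big\}.$$

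The map $w\mapsto T(w)/\lambda(w)$ is continuous and sends $K$ into $K$. By Theorem 1 there is $w=(x,y)\in K$ with $T(w)=\lambda w$, where $\lambda=\lambda(w)\geqslant1$.

If some $y_i$ were zero, the corresponding component of $T(w)=\lambda w$ would read $\mu=0$. Hence $y>0$. Each maximum in $T(w)$ is therefore positive and equals its second argument, so $T(w)=\lambda w$ becomes

$$L(x,y)=(1-\lambda)x,\qquad y_is_i=\mu+(1-\lambda)y_i,\quad i\in I.\tag{6}$$

Since $\lambda\geqslant1$, we get $x^TL(x,y)\leqslant0$ and $y_ig_i(x)\leqslant y_is_i\leqslant\mu$. Thus $w\in S_\mu$ and $\|w\|<r$. It follows that $\|T(w)\|/r<\lambda$, which forces $\lambda=1$. Now (6) says that $L(x,y)=0$ and $s_i=\mu/y_i>0$, so $w$ solves (3)–(4). □

## 4. Convergence of the method

Convergence and continuity are two cases of one statement.

THEOREM 4. *Assume (A1) and (A2). Let $\varepsilon_k\geqslant0$, $\mu_k>0$ and $(\varepsilon_k,\mu_k)\to(\varepsilon,\mu)\in R^2$, and let $w_k$ solve PVIP$(X,F,\varepsilon_k,\mu_k)$. Then PVIP$(X,F,\varepsilon,\mu)$ has exactly one solution, and $w_k$ converges to it. In particular:*

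(i) *VIP$(X,F)$ has exactly one KKT pair $(x^*,y^*)$, and $w_k\to(x^*,y^*)$ whenever $(\varepsilon_k,\mu_k)\to(0,0)$.*

(ii) *The solution of PVIP$(X,F,\varepsilon,\mu)$ is jointly continuous in $\varepsilon\geqslant0$ and $\mu>0$.*

*Proof.* Put $\eta=\sup_k\mu_k$. We have $y_k\geqslant0$, $L(x_k,y_k)=0$ and $y_{ki}g_i(x_k)=\mu_k-\varepsilon_ky_{ki}^2\leqslant\eta$. So $\{w_k\}$ lies in the bounded set $S_\eta$ and has an accumulation point. Conditions (3)–(4) are preserved under limits, so every accumulation point solves PVIP$(X,F,\varepsilon,\mu)$. By Theorem 2 that problem has only one solution, and its $x$-part is $x^*$ when $\varepsilon=\mu=0$. A bounded sequence with a single accumulation point converges. □

Theorems 3 and 4 contain Theorems 5–7 of [3], so the proof of Jian's result is complete.

## 5. Remarks and an example

This section examines the roles of Brouwer's theorem and of LICQ. Nothing above depends on it.

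REMARK 2. If $F$ is $C^1$ and $g$ is $C^2$, as in [3], then Brouwer's theorem can be replaced by calculus. We use the classical device of minimizing a residual, with a Jacobian computation like that of [3, Theorem 3].

Fix $\varepsilon\geqslant0$ and $\mu>0$. The open set $D=\{(x,y)\mid y>0,\ s>0\}$ is nonempty because $g(0)>0$. On $D$ put

$$H(x,y)=\Big(L(x,y),\ \big(\log(y_is_i/\mu)\big)_{i\in I}\Big).$$

On a level set $\{w\in D\mid\|H(w)\|\leqslant c\}$ we have $\mu e^{-c}\leqslant y_is_i\leqslant\mu e^c$. The lower bound keeps its limit points in $D$, so the level set is closed. It is also bounded, since (2) and (5) with $z=0$ give

$$\alpha\|x\|^2+F(0)^Tx+g(0)^Ty\leqslant c\|x\|+m\mu e^c.$$

Hence $\|H\|^2$ has a minimizer $w$ in $D$, and $J^TH(w)=0$, where $J$ is the Jacobian of $H$ at $w$.

Let $A$ be the Jacobian of $L(\cdot,y)$ at $x$. By (2) and concavity, $u^TAu\geqslant\alpha\|u\|^2$ for all $u$. If $(u,v)$ is in the kernel of $J$, then $Au=\nabla g(x)v$ and $\nabla g_i(x)^Tu=-(\varepsilon+s_i/y_i)v_i$. Therefore

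$$\alpha\|u\|^2\leqslant u^TAu=-\sum_{i\in I}(\varepsilon+s_i/y_i)v_i^2,$$

and $(u,v)=0$. So $J$ is nonsingular and $H(w)=0$, that is, $w$ solves (3)–(4).

REMARK 3. LICQ was used only to find a strictly feasible point and in the last sentence of the proof of Theorem 2. Suppose it is replaced in (A2) by Slater's condition that $g(\bar x)>0$ for some $\bar x$. Then the same proofs give Theorem 3, and they show that $\{y_k\}$ is bounded and $x_k\to x^*$ as $(\varepsilon_k,\mu_k)\to(0,0)$. The multipliers, however, need not converge.

EXAMPLE 1. Let $n=1$, $F(x)=x+1$, $g_1(x)=x$ and $g_2(x)=2x$. Slater's condition holds, but LICQ fails at $x^*=0$. For $\varepsilon=0$, (3)–(4) give $x+1=y_1+2y_2$ and $y_1=2y_2$, so $y\to(1/2,1/4)$ as $\mu\to0$. For $\varepsilon=\mu$, eliminating $x$ from (4) gives

$$2\,(1/y_1-y_1)=1/y_2-y_2,$$

which fails in a neighborhood of $(1/2,1/4)$. Hence the multipliers do not converge if $\mu_k\to0$ and $\varepsilon_k$ alternates between $0$ and $\mu_k$.
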